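# HyCNNs Are Efficient for All Easy Convex Functions in Dimension Two, but Not in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyper Input Convex Neural Networks (HyCNNs) are known to exploit depth for quadratics, monomials and certain power series. We ask whether they can do so for every convex function that is easy for an unconstrained network, and show that the answer changes between dimensions two and three. If a ReLU network of size $S$ with weights at most $2^S$ approximates a Lipschitz convex function of two variables with error $\varepsilon$, then a HyCNN of size $S^{O(\log S)}\varepsilon^{-o(1)}$ approximates it with error $O(\varepsilon)$. No smoothness or curvature is assumed. In contrast, an explicit convex function of three variables has ReLU approximations of size polylogarithmic in $1/\varepsilon$, but requires HyCNNs of size $\Omega(\varepsilon^{-1/8})$, whatever their depth and weights. As an application, planar optimal transport potentials that are maxima of finitely many $\beta$-smooth functions are approximated with $\varepsilon^{-2/\beta-o(1)}$ parameters, even when the transport map is discontinuous.

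## 1 Introduction

This paper determines the input dimensions in which the HyCNNs of Hundrieser, Kong and Schmidt-Hieber (2026) can exploit depth for all efficiently approximable convex functions. We show that $(i)$ they can in one and two variables, $(ii)$ this holds in the presence of arbitrary kinks, cone points and flat regions, and $(iii)$ they cannot in three or more variables.

**Convexity by construction.** Input convex neural networks (ICNNs; Amos et al., 2017) guarantee convexity through non-negative hidden weights. This forces every neuron to be convex, which is much more than asking the output to be convex. In particular, it excludes the oscillating intermediate functions on which the usual constructions for deep ReLU networks rely (Yarotsky, 2017). The basic question is how much efficiency the constraint costs on targets that are themselves convex.

**Approximation by input convex networks.** Maxima of $O(\varepsilon^{-d/2})$ affine functions approximate any Lipschitz convex function of $d$ variables (see Balázs et al., 2015). General rates for ICNNs rest on such max-affine approximations (Park and Kim, 2026), and therefore draw no benefit from depth.

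Hundrieser et al. (2026) show that ReLU ICNNs need $\Omega(\varepsilon^{-1/2})$ neurons already for $x^2$. With two-lane maxout units, they obtain polylogarithmic size for the squared norm, for monomials, and for univariate power series with non-negative higher coefficients. Their constructions use algebraic identities of the target, as does the polyhedral approximation of the second-order cone by Ben-Tal and Nemirovski (2001).

On the negative side, Hertrich and Loho (2024) bound the size of maxout ICNNs from below by extension complexity. Hertrich and Stargalla (2026) separate them exponentially from unconstrained networks for exact representation. They ask which features make a function hard, and what happens under approximation. In both works the dimension grows. In fixed dimension, Valerdi (2024) and Bakaev et al. (2025) prove depth lower bounds for exact representation.

**Contributions.** Our main result, Theorem 3.2, converts any Boolean circuit that evaluates a convex function of two variables into a HyCNN. Theorem 3.1 shows that no such conversion exists for three variables. Together they locate the threshold exactly (Corollary 3.4).

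The construction builds on several earlier ideas.

- Storing non-convex information inside convex neurons comes from Hundrieser et al. (2026, Remark 3.4).
- Our local charts are discretized Macbeath regions (Bárány and Larman, 1988).
- Processing well separated parts of a convex surface simultaneously is used for extended formulations by Kwan et al. (2022).
- Our selection lemma adapts a standard step of interactive proofs (Fortnow and Lund, 1993; Goldwasser et al., 2015). The link between such proofs and circuits of maxima and averages appears in Lokam et al. (1995).

The main new ingredient is a coloring theorem for the supporting planes of an arbitrary bivariate convex function (Proposition A.3). The lower bound makes quantitative the rigidity of cyclic polytopes used by Valerdi (2024).

**Paper organization.** Section 2 fixes the model. Section 3 states the approximation results, and Section 4 applies them to optimal transport. Section 5 discusses limitations. The proofs are in the supplementary material.

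## 2 HyCNNs and Evaluation Circuits

**Architecture.** A maxout HyCNN is defined by $z_0=0$ and
$$
z_{l+1}=\max\big(V_l^1z_l+W_l^1x+b_l^1,\;V_l^2z_l+W_l^2x+b_l^2\big),\qquad h(x)=V_Lz_L+W_Lx+b_L,
$$
where all matrices $V$ are entrywise non-negative. The two arguments of the maximum are called *lanes*. The *size* of a network is its number of neurons plus its number of non-zero parameters.

Any acyclic circuit that starts from affine functions and takes binary maxima and convex combinations is a HyCNN. Arranging it in layers with identity neurons multiplies its size by at most a constant times its depth.

**Targets.** Let $\mathcal C_d$ be the class of convex functions $f:[0,1]^d\to[-1,1]$ that are $1$-Lipschitz for the maximum norm $\|\cdot\|$. Throughout, $\varepsilon=2^{-n}$ with $n\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

An *evaluation circuit* for $f$ at accuracy $\varepsilon$ is a Boolean circuit that maps the binary digits of any $x\in[0,1]^d\cap\varepsilon\mathbb Z^d$ to those of a number within $\varepsilon$ of $f(x)$. It has *fan-in $k$* if each gate is an arbitrary Boolean function of at most $k$ earlier gates or inputs. Ordinary circuits have $k=2$. A larger $k$ allows look-up tables with $2^k$ entries.

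## 3 Approximation of General Convex Functions

**Limited Expressivity in Three Variables.** Consider
$$
F(x)=\max_{s\in[0,1]}\big(sx_1+s^2x_2+s^3x_3-s^4\big),\qquad x\in[-8,8]^3 .
$$

**Theorem 3.1 (Separation in dimension three).** A ReLU network of size $n^C$, with weights at most $2^{Cn}$, approximates $F$ with uniform error $\varepsilon$. Every maxout HyCNN that approximates $F$ with uniform error $\varepsilon$ has size at least $c\,\varepsilon^{-1/8}$.

**Expressivity in Two Variables.** No such example exists in the plane.

**Theorem 3.2 (Planar simulation).** Suppose that $f\in\mathcal C_2$ has an evaluation circuit at accuracy $\varepsilon=2^{-n}$ with $S$ gates and fan-in $k$. Then there is a HyCNN $h$ with
$$
\sup_{x\in[0,1]^2}|h(x)-f(x)|\le C\varepsilon,\qquad 
\operatorname{size}(h)\le 2^k\exp\big(C\log^2S+Cn^{4/5}\log n\big).
$$

The factor $\exp(Cn^{4/5}\log n)$ is $\varepsilon^{-o(1)}$ and does not depend on $f$. The theorem also holds for log-sum-exp gates, since these approximate any maxout HyCNN with the same architecture (Hundrieser et al., 2026, Lemma B.2).

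**Corollary 3.3 (Simulation of ReLU networks).** If a ReLU network of size $S$, with parameters bounded by $2^S$, approximates $f\in\mathcal C_2$ with uniform error $\varepsilon$, then a HyCNN of size $\exp(C\log^2S+Cn^{4/5}\log n)$ approximates $f$ with uniform error $C\varepsilon$.

Call $f$ *easy* if, for every $n$, it is approximated with error $2^{-n}$ by a ReLU network of size $n^{O(1)}$ with parameters at most $2^{n^{O(1)}}$.

**Corollary 3.4 (Dimension threshold).** Every easy function in $\mathcal C_d$ has maxout HyCNN approximations of error $\varepsilon$ and size $\varepsilon^{-o(1)}$ if and only if $d\le2$.

**Remark 3.5 (Interpretation).** The network refines a coarse family of planes into a fine one. Each neuron holds the maximum of very many planes, and convex combinations of neurons refine all of them at once. The danger is that planes from different parts of the graph get mixed and produce a value above $f$.

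For two variables, a coloring with few colors keeps all dangerous pairs apart. For $F$, any two of the defining affine functions touch the graph at a common point, so every pair is dangerous. Theorem 3.1 shows that this obstructs every HyCNN.

## 4 Application: Planar Optimal Transport

For squared Euclidean cost, the optimal transport map from an absolutely continuous measure is the gradient of a convex potential (Brenier, 1991). Disconnected targets, such as those in the planar experiments of Hundrieser et al. (2026), lead to potentials with kinks. Theorem 3.2 applies to these without change.

**Corollary 4.1 (Piecewise smooth potentials).** Let $\beta\ge2$, and let $f\in\mathcal C_2$ be a maximum of finitely many $\beta$-Hölder functions, which need not be convex. There are HyCNNs $h$ of size $\varepsilon^{-2/\beta-o(1)}$ such that
$$
\|h-f\|_{L^\infty([0,1]^2)}\le C\varepsilon,\qquad \|\nabla h-\nabla f\|^2_{L^2([\varepsilon,1-\varepsilon]^2)}\le C\varepsilon .
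$$

This includes all $\beta$-smooth functions in $\mathcal C_2$, however degenerate their Hessian. The exponent $2/\beta$ is the one Yarotsky (2017) obtains for unconstrained networks. Max-affine approximation has exponent $1$ for every $\beta$.

## 5 Discussion and Limitations

In the plane, the non-negativity constraint never turns an easy function into one that needs size a power of $1/\varepsilon$. From dimension three on it can, so general positive results there must use geometric information about the target.

We do not know whether the overhead $\varepsilon^{-o(1)}$ can be made polylogarithmic. The dependence on $S$ is quasi-polynomial, so Theorem 3.2 is uninformative for general circuits of size $\varepsilon^{-c}$. Only look-up tables enter linearly. The exponent $1/8$ is not optimized, and the lower bound is proved for maxout gates only. Finally, the constants are large, and the results concern representation and not training.

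# Supplementary Material

Section A.1 contains two technical lemmas, and Section A.2 proves Theorem 3.1. The proof of Theorem 3.2 has a geometric part (Section A.3) and a network construction (Section A.4). Section A.5 proves the corollaries.

## A Omitted Proofs

### A.1 Technical lemmas

The first lemma is standard (compare Agarwal et al., 2011).

**Lemma A.1 (Minimization with inexact values).** Let $\varphi$ be convex and $2^{\mathrm{poly}(n)}$-Lipschitz on a polytope of dimension at most three that is described by $\mathrm{poly}(n)$ bits. Suppose $\varphi$ can be evaluated with error $\zeta\ge\varepsilon$. Then a point with value at most $\min\varphi+C\zeta$ can be found deterministically with $\mathrm{poly}(n)$ operations and evaluations.

*Proof.* On an interval, evaluate $\varphi$ at the quartile points $x_1<x_2<x_3$. If the estimate at $x_1$ exceeds that at $x_2$ by more than $2\zeta$, no minimizer lies to the left of $x_1$, and we discard that quarter. Treat $x_3$ likewise.

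If neither case occurs, then $\varphi(x_1),\varphi(x_3)\le\varphi(x_2)+4\zeta$, and convexity gives $\min\varphi\ge\varphi(x_2)-8\zeta$. After $\mathrm{poly}(n)$ discards, any remaining point suffices by the Lipschitz bound.

In higher dimension, apply this procedure to the partial minimum over the other coordinates. It is again convex and $2^{\mathrm{poly}(n)}$-Lipschitz, and is evaluated recursively. ∎

Let $T=2^\nu\ge2$, and let $q\in[T^4,2T^4]$ be prime. A *label* $\omega$ is a bit string, padded with zeros to length $T$. Index its positions by $\{0,1\}^\nu$, and let $\hat\omega:\mathbb F_q^\nu\to\mathbb F_q$ be its multilinear interpolant. A *claim* is a pair $\xi=(z,y)\in\mathbb F_q^\nu\times\mathbb F_q$. It is *true for $\omega$* if $\hat\omega(z)=y$.

**Lemma A.2 (Selection).** Let the predicate $\pi$ be computed by a circuit of fan-in $k$ with at most $T$ inputs and gates in total. There is a circuit $\operatorname{Sel}_\pi$ of binary maxima and averages, with one real input $Z_\xi$ per claim, size $2^kT^{C\log T}$ and depth $T^C$, such that for every input label $\omega$ and all $\rho\le v$:

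1. If $\pi(\omega)$ holds and $Z_\xi\ge v$ for all true claims, the output is at least $v$.
2. If $\pi(\omega)$ fails, $Z_\xi\le v$ for all true claims, and $Z_\xi\le\rho$ for all false claims, the output is at most $\rho+(v-\rho)/T$.

*Proof.* To *condition* a family $(Z_\xi)$ on a claim $(z',y')$, replace it by
$$
Z'_{(z,y)}=\max_{P}\ \frac1q\sum_{\tau\in\mathbb F_q}Z_{(z+\tau(z'-z),\,P(\tau))}.
$$
Here $P$ ranges over the polynomials of degree at most $\nu$ with $P(0)=y$ and $P(1)=y'$. If both claims are true, the restriction of $\hat\omega$ to this line is an allowed $P$, and its average involves only true claims. If either claim is false, every allowed $P$ differs from this restriction, so each average involves at most $\nu$ true claims.

We write the gate values of the circuit, one at a time, into the zero positions of $\omega$. Consider a gate $G$ to be written at position $i$, and let $\chi_i$ be the multilinear interpolant of the indicator of $i$. The statement that a given position holds a given bit is a claim. For each of the at most $2^k$ input patterns $\alpha$ of $G$, condition successively on the claims describing $\alpha$, and then rename $(z,y)$ as $(z,y+G(\alpha)\chi_i(z))$. Take the maximum of the resulting families over $\alpha$. After the last gate, output the entry for the claim that the output bit is $1$.

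Under the first hypothesis, true claims keep value at least $v$, by using the correct pattern. For the second, the case $\rho=v$ is trivial, so normalize $\rho=0$ and $v=1$. All values stay at most $1$. Each conditioning raises the bound on false claims by at most $\nu/q$. Once a false claim has been conditioned on, this bound applies to the entire family. The output is therefore at most $T^2\nu/q\le1/T$.

Each conditioning has size $q^{O(\nu)}$, which gives the size and depth bounds. ∎

### A.2 Proof for limited expressivity in three variables

*Proof of Theorem 3.1.*

*Step 1: ReLU networks.* The function $F$ is Lipschitz. It is computable to $n$ digits in polynomial time, since the maximum is attained at $0$, at $1$ or at a root of a cubic.

A ReLU network of size $O(n)$ with weights at most $2^{Cn}$ extracts the digits of each coordinate down to scale $\varepsilon$, exactly unless that coordinate is within $\varepsilon/16$ of $\varepsilon\mathbb Z$. It can then simulate the Boolean circuit for $F$. Apply this network to the seven points $x+i\varepsilon(1,1,1)/7$, $0\le i\le 6$. Each coordinate spoils at most one of them. Hence the median of the seven values, which is a ReLU network of constant size, has error $C\varepsilon$ (compare Lu et al., 2021). Increasing $n$ by a constant gives the first assertion.

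*Step 2: Almost supporting planes.* Write $\gamma_s(x)=sx_1+s^2x_2+s^3x_3-s^4$ and $Y=[-8,8]^3$. Affine functions are measured in the supremum norm on $Y$. For $a,b\in[0,1]$, consider the quartics
$$
P(s)=(s-a)^2(s-b)^2\qquad\text{and}\qquad P(s)=(s-a)^2\big((s-a)^2+1\big).
$$
For each of them, comparing coefficients gives $x_P\in[-7,7]^3$ with $F(x_P)-\gamma_s(x_P)=P(s)$ for all $s$.

Suppose that $\ell$ is affine, $\ell\le F+\varepsilon$ on $Y$, and $\ell(x_P)\ge F(x_P)-C\varepsilon$. By the minimax theorem, there is a probability measure $\pi$ on $[0,1]$ with $\int\gamma_s\,d\pi+\varepsilon-\ell\ge0$ on $Y$. This non-negative affine function is $O(\varepsilon)$ at $x_P$, and hence on $Y$. Thus
$$
\ell=\int\gamma_s\,d\pi+O(\varepsilon),\qquad \int P\,d\pi=O(\varepsilon).\tag{1}
$$

Let $h$ be a HyCNN with error at most $\varepsilon$. Regard its output as a neuron with two equal lanes, and let $M$ be its size. Set $N=2M+1$ and $s_i=i/N$ for $1\le i\le N$.

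For each $i$, evaluate the network at the point $x_P$ for the second quartic with $a=s_i$, and freeze a maximizing lane at every neuron. In this frozen network, neuron $v$ computes an affine minorant $a_i^v$ of its true function. Denote the frozen output by $a_i$. Let $\lambda_i^v\ge0$ be the derivative of the frozen output with respect to the value of $v$.

Let $x_{ij}$ be the point for $(s-s_i)^2(s-s_j)^2$. This quartic is at most $(s-s_i)^2$ on $[0,1]$, so (1) gives
$$
a_i=\gamma_{s_i}+O(\sqrt\varepsilon),\qquad a_i(x_{ij})\ge F(x_{ij})-C\varepsilon.\tag{2}
$$

*Step 3: Rigidity.* Let $i\ne j$ and $0\le\lambda\le\min(\lambda_i^v,\lambda_j^v)$, and put $u=\lambda(a_j^v-a_i^v)$. Overwriting neuron $v$ by $a_j^v$ in the $i$-th frozen network produces the function $a_i+\lambda_i^v(a_j^v-a_i^v)$. It is a minorant of $h$, because the hidden weights are non-negative. Hence $a_i+u\le h$, and symmetrically $a_j-u\le h$.

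By (2), it follows that $(a_i+u)(x_{ij})\ge F(x_{ij})-C\varepsilon$. Apply (1) to $a_i+u$, and use $\operatorname{dist}(s,\{s_i,s_j\})\le2N|s-s_i||s-s_j|$. For some $\theta_{ij}\in[0,1]$, this gives
$$
\lambda(a_j^v-a_i^v)=\theta_{ij}(\gamma_{s_j}-\gamma_{s_i})+O(N\sqrt\varepsilon).\tag{3}
$$

Now let $i,j,l$ be distinct and $\lambda\le\min(\lambda_i^v,\lambda_j^v,\lambda_l^v)$. Adding (3) around the triangle gives
$$
\theta_{ij}(\gamma_{s_j}-\gamma_{s_i})+\theta_{jl}(\gamma_{s_l}-\gamma_{s_j})+\theta_{il}(\gamma_{s_i}-\gamma_{s_l})=O(N\sqrt\varepsilon).
$$
Applying $\partial_2-(s_j+s_l)\partial_1$ turns the left side into $(\theta_{il}-\theta_{ij})(s_i-s_j)(s_i-s_l)$. With $\mu^v_{ij}=\partial_1(a_j^v-a_i^v)/(s_j-s_i)$, we conclude that
$$
\lambda\,|\mu^v_{ij}-\mu^v_{il}|\le CN^3\sqrt\varepsilon.\tag{4}
$$
This is trivially true for $j=l$ as well.

*Step 4: Telescoping.* For each neuron $v$ and each lane in use, mark one index that maximizes $\lambda_j^v$ among the indices $j$ using this lane. At most $2M$ indices are marked, so some index $i$ is not.

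Let $j(v)\neq i$ be the marked index for the lane that $i$ uses at $v$. Let $c_{vw}$ be the hidden weights of that lane, and put $\mu^v=\mu^v_{i,j(v)}$. The affine skip terms cancel, so
$$
\mu^v=\sum_wc_{vw}\,\mu^w_{i,j(v)}.
$$
The number $\lambda=c_{vw}\lambda_i^v$ satisfies $\lambda\le\lambda_i^w\le\lambda^w_{j(w)}$ and $\lambda\le c_{vw}\lambda^v_{j(v)}\le\lambda^w_{j(v)}$. Applying (4) at $w$, once for each non-zero weight, gives
$$
\sum_v\lambda_i^v\mu^v=\sum_{v,w}c_{vw}\lambda_i^v\mu^w+O(MN^3\sqrt\varepsilon)=\sum_{w\ne\mathrm{out}}\lambda_i^w\mu^w+O(N^4\sqrt\varepsilon).
$$
Thus $\mu^{\mathrm{out}}=O(N^4\sqrt\varepsilon)$. By (2), however, $\mu^{\mathrm{out}}=1+O(N\sqrt\varepsilon)$. Therefore $N\ge c\,\varepsilon^{-1/8}$. ∎

### A.3 A tree of separated cells

Let $X=[0,1]^2$ and $f\in\mathcal C_2$. We may assume that $\varepsilon$ is smaller than an absolute constant, since otherwise $h=0$ proves Theorem 3.2. By rounding, the evaluation circuit provides a function $\tilde f$ on rational points, with $O(n)$-bit values and $|\tilde f-f|\le3\varepsilon$. Set
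$$
r=2^{\lceil n^{2/5}\rceil},\qquad \kappa=2^{\lceil n^{1/5}\rceil}.
$$

A *cell* is a polytope $\sigma$ in the three-dimensional space of affine functions, together with a *representative* $a_\sigma\in\sigma$. Its *gap* and *width* at $x$ are
$$
g_\sigma(x)=f(x)-a_\sigma(x),\qquad W_\sigma(x)=\max_{b,b'\in\sigma}\big(b(x)-b'(x)\big).
$$

**Proposition A.3.** There is a rooted tree of cells of depth $J=O(n^{3/5})$ with the following properties.

- **(a)** Each cell has at most $n^C$ vertices and $r^C$ children, and contains its children. Each cell satisfies $g_\sigma\ge\varepsilon$ on $X$, and its members are bounded by $Cr$ on $X$.
- **(b)** The maximum of all members of all cells at depth $J$ is within $C\varepsilon$ of $f$ on $X$.
- **(c)** The cells are colored from a fixed palette of $\exp(Cn^{1/5}\log n)$ colors. Distinct siblings $\sigma,\sigma'$ of equal color satisfy
$$
g_\sigma+g_{\sigma'}\ge6\,(W_\sigma+W_{\sigma'})\quad\text{on }X.\tag{5}
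$$
- **(d)** The vertices and color of a cell can be computed from its address in the tree with $r^C$ bit operations and calls to $\tilde f$.

*Proof.* We use Lemma A.1 to minimize $f-b$ over $X$ for affine $b$, and to maximize the concave function $b\mapsto\min_X(f-b)$ over polytopes. Let $\varepsilon_0=C\varepsilon\ge6\varepsilon$ be a power of two that bounds the errors of these procedures, both in optimality and in the reported values.

A *target* is a supporting plane of $f$ whose gradient has $\ell_1$-norm at most $1$, lowered by $4\varepsilon_0$. The supremum of all targets is $f-4\varepsilon_0$. The cells at each depth will cover all targets. Depth $j$ uses the scale $t_j=4\varepsilon_0r^{J-j}$, where $J$ is minimal with $t_0\ge6$.

The proof uses three absolute constants $A$, $Q$ and $\eta$, chosen in this order.

*Step 1: Charts.* Let $B=[-1,1]^2$. A *chart at scale $t$* consists of an affine map $\Phi$ and an affine function $\ell$ of the form
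$$
\Phi(u)=\big(w_1(m_1+u_1),\;w_2(m_2+m_3u_1+u_2)\big),\qquad \ell(\Phi(u))=t(\ell_0+\ell_1u_1+\ell_2u_2).
$$
Here $w_1,w_2$ are powers of two, and the six numbers $m_i,\ell_i$ are integers. Its *box* is the set of affine $b$ for which all three coefficients of $(b-\ell)\circ\Phi/t$ lie in $[-\frac12,\frac12]$. Write $u(x)=\Phi^{-1}(x)$. The chart is *admissible* if $\Phi(B)\subset X$ and every $b$ in its box satisfies
$$
f-b\le At\ \text{ on }\Phi(B),\qquad f-b\ge t(\|u\|-A)\ \text{ on }X.\tag{6}
$$
The root is the box of the chart $\Phi(u)=\frac12(1+u_1,1+u_2)$, $\ell=0$, at scale $t_0$. It is admissible for $A\ge3$ and contains all targets. Any target serves as its representative.

**Claim.** From an admissible chart $(\Phi,\ell)$ at scale $rt$, where $t\ge4\varepsilon_0$, one can compute at most $r^C$ admissible charts $(\Phi',\ell')$ at scale $t$ whose boxes cover the targets in its box. They satisfy $\Phi'(B)\subset\Phi(CB)$ and $w_i'\ge w_i/(Cr)$.

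To prove the claim, let $a$ be such a target. Put $R_0=64^2$, $K=12R_0$ and $E=\{x\in X:f-a\le Kt\}$. Let $d_1$ be the horizontal width of $E$, and $d_2$ the length of its longest vertical chord. Choose powers of two $w_i'\in(d_i/64,d_i/32]$.

In the norm with unit ball $E-E$, there are vectors $e^1=(w_1',\ast)$ and $e^2=(0,w_2')$ of norm at most $1/32$. Adding multiples of $e^1$ and $e^2$ with coefficients in $[-\frac12,\frac12]$ moves the centroid of $E$ into the lattice $w_1'\mathbb Z\times w_2'\mathbb Z$. Adding such a multiple of $e^2$ moves $e^1$ into this lattice. The resulting point and vectors define $\Phi'$, and $\Phi'(B)$ lies within norm $1/3$ of the centroid.

A planar convex body $E$ with centroid $c_E$ contains $c_E+\frac13(E-E)$. Moreover, $\Phi'^{-1}(E)$ has area at most $d_1d_2/(w_1'w_2')\le R_0$, while a convex set containing $B$ and $u$ has area at least $\|u\|$. Hence
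$$
\Phi'(B)\subset E\subset\Phi'(R_0B).
$$

Let $x_0$ minimize $f-a$, so that $(f-a)(x_0)\le t$. If $(f-a)(x)=\gamma t$, convexity shows that $x_0+\frac{K}{K+2\gamma}(x-x_0)\in E$. With $u'=\Phi'^{-1}(x)$, this gives $\|u'\|\le3R_0+4R_0\gamma/K$, and so $\gamma\ge3\|u'\|-K$.

Obtain $\ell'$ by rounding the coefficients of $a\circ\Phi'/t$. Then $a$ lies in the new box, and any two members of this box differ by at most $t(1+2\|u'\|)$. Thus (6) holds for $A=K+5$, with slack $2t$.

It remains to enumerate candidates. By (6) for the given chart, $E$ is contained in $\Phi(CB)$ and contains $x_0+(\Phi(B)-x_0)/(Ar)$. Hence $w_i'/w_i\in[1/(Cr),C]$. The coefficients of $\Phi^{-1}\circ\Phi'$ are therefore bounded dyadic numbers with denominators at most $Cr$. Also $|\ell'-\ell|\le Crt$ on $\Phi'(B)$. This leaves $r^C$ candidates.

Condition (6) amounts to boundedly many evaluations and convex minimizations. We can therefore accept every candidate with slack $2t$ while accepting only admissible ones. This proves the claim.

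*Step 2: Children.* Let $\sigma$ be a cell contained in the box of an admissible chart at scale $rt$. For each chart $(\Phi,\ell)$ at scale $t$ produced by the claim, do the following.

1. For $R=\pm1,\pm2,\pm4,\dots$ with $|R|\le CQr$, compute a *probe* $z_R\in X$ that minimizes $f-\ell+tRu_1$ up to $\varepsilon_0$.
2. Divide the box into $\eta^{-3}$ congruent boxes. Cut these further by all planes $\{b:\tilde f(z_R)-b(z_R)=\varepsilon(1+\eta)^i\}$, $0\le i\le Cn$. This gives $n^C$ closed pieces, which we number.
3. Intersect each piece with $\sigma$ and approximately maximize $\min_X(f-b)$ over the intersection. If the reported value is at least $2\varepsilon_0$, keep the intersection as a child, with the point found as its representative.

Every child has gap at least $\varepsilon_0$, and every intersection containing a target is kept. At all depths $w_i\ge2^{-Cn}$. Each cell is defined by $n^C$ inequalities of $n^C$ bits, accumulated along its ancestors. This proves (a). Property (b) follows because targets are covered and $b\le f+At_J$ at depth $J$ by (6).

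Consider a child with gap $g$ and width $W$. For $x\in X$ and every probe $z$ of its chart, the cuts and (6) give
$$
W(x)\le C\eta\,(g(x)+t),\qquad W(x)\le2\eta\big(g(z)+t\|u(x)-u(z)\|\big).\tag{7}
$$
Here and in (11) below, the constant $C$ does not depend on $\eta$.

*Step 3: Columns.* We now color the children of one fixed parent. The *first color* of a child consists of $(w_1,w_2)$, the residues of the six integers of its chart modulo $Q$, and the number of its piece. There are $n^C$ first colors. Children with the same first color and the same $m_1$ form a *column*.

Suppose that two children with the same first color violate (5) at $x$. For small $\eta$, (7) shows that both gaps at $x$ are at most $t$. By (6), $|u_1(x)|\le A+1$ in both charts. Their values of $m_1$ thus differ by less than $Q$, and so are equal. It therefore suffices to color each column separately.

Fix a column. Use the coordinates $s=x_1/w_1-m_1$ and $y=x_2/w_2$, and measure function values in units of $t$. The chart of child $j$ has $u=(s,\,y-y_j(s))$, where $y_j(s)=m_2+m_3s$.

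Distinct children of the column have distinct coefficients $\ell_2$. Indeed, otherwise the difference of their functions $\ell$ depends only on $s$. Evaluating it at $(s,y_i(s))$ and $(s,y_j(s))$, and using (6), gives $|y_i(s)-y_j(s)|\le2A$ for $s=\pm1$. These differences are multiples of $Q$, so $y_i=y_j$. By (6), the two functions $\ell$ then differ by at most $2A$ on $\Phi(B)$. They too are equal, so the charts and the pieces coincide.

Order the children by the $y$-slopes $p_j$ of their representatives $a_j$. Consecutive slopes differ by at least $Q-1$. For $i<j$, define the affine function $\beta_{ij}$ by $a_j-a_i=(p_j-p_i)(y-\beta_{ij}(s))$. Since all representatives lie below $f$, for $i<j<l$ and $0\le\lambda\le Q-1$ we have
$$
g_j\ge\lambda\max\big(0,\;y-\beta_{jl}(s),\;\beta_{ij}(s)-y\big)\quad\text{on }X.\tag{8}
$$

With $D=2A+4$, define for all real $s$
$$
U_j(s)=\min\Big(\min_{l>j}\beta_{jl}(s),\;y_j(s)+D-|s|\Big),\qquad
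L_j(s)=\max\Big(\max_{i<j}\beta_{ij}(s),\;y_j(s)-D+|s|\Big),
$$
and put $N_j=U_j-L_j$. Where it is positive, $N_j$ is the vertical thickness of the truncated region in which $a_j$ is the largest representative.

The functions $U_j$, $-L_j$ and $N_j$ are concave, and
$$
U_i\le L_j\ \ (i<j),\qquad N_j\le2(D-|s|),\qquad N_j\ge1\text{ on }[-1,1].\tag{9}
$$
For the last assertion, (6) and (8) give $\beta_{jl}\ge y_j+\frac12$ and $\beta_{ij}\le y_j-\frac12$ on $[-1,1]$, provided $Q>2A+1$. They also give
$$
L_j(s)-g_j(x)\le y\le U_j(s)+g_j(x)\qquad\text{whenever }x=(s,y)\in X,\ g_j(x)\le1.\tag{10}
$$

Finally, all representatives lie in the parent's box, so they differ by at most $Cr$ on the parallelogram $\Phi(B)$ of any child. Hence $\beta_{jl}-y_j$ and $\beta_{ij}-y_j$ have slope $O(r)$, and $N_j$ is $Cr$-Lipschitz.

*Step 4: Cells are narrow where their region is thin.* We show that for all $x=(s,y)\in X$,
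$$
W_j(x)\le C\eta\big(g_j(x)+\min(1,N_j(s)_+)\big).\tag{11}
$$
By the first bound in (7), we may assume $g_j(x)\le\frac14$ and $N_j(s)\le\frac14$. Then $1<|s|\le A+1$. We treat $s<-1$; the other case uses the probes with negative $R$. Put $\delta=g_j(x)+N_j(s)_+$.

By (10), $U_j(s)$ and $L_j(s)$ are within $\frac12$ of $y$. The truncating terms in their definitions are at distance at least $2$ from $y$. Hence $U_j(s)=\beta_{jl}(s)$ and $L_j(s)=\beta_{ij}(s)$ for some $i<j<l$.

Let $\alpha^+$ and $\alpha^-$ be the slopes of $\beta_{jl}-y_j$ and $\beta_{ij}-y_j$, and put $\alpha=\alpha^+-\alpha^-$. Comparing values at $s$ and at $0$ gives
$$
\alpha\ge\frac{3}{4(A+1)},\qquad\alpha^+\ge-(A+2),\qquad\alpha^-\le A+2.
$$
Thus $|\alpha^\pm|\le C_1\alpha$, with $C_1$ depending only on $A$.

Choose $\lambda\in[Q/4,Q/2]$ such that $R=\lambda\alpha/3$ is a power of two. For large $Q$ we have $1\le R\le CQr$, so the probe $z=z_R$ is available. Put
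$$
d=u(z)-u(x),\qquad X^+=d_2-\alpha^+d_1,\qquad X^-=\alpha^-d_1-d_2,\qquad H=\max(|X^+|,|X^-|).
$$
Then $\alpha|d_1|\le2H$ and $\|d\|\le C_2H$, with $C_2$ depending only on $A$.

By (10), $U_j(s)-y\le\delta$ and $y-L_j(s)\le\delta$. So (8) gives $g_j(z)\ge\lambda(\max(0,X^+,X^-)-\delta)$. The three numbers $0,X^+,X^-$ have mean $-\alpha d_1/3$, and their maximum exceeds their mean by at least $H/3$. Therefore
$$
g_j(z)+Rd_1\ge\lambda(H/3-\delta).
$$
On the other hand, $z$ is optimal up to $\varepsilon_0/t\le g_j(x)$, and $a_j-\ell$ changes by at most $\|d\|$ between $x$ and $z$. Hence
$$
g_j(z)+Rd_1\le2g_j(x)+\|d\|\le2\delta+C_2H.
$$

For $Q\ge24C_2$, the two inequalities imply $H\le C\delta$. Consequently $\|d\|\le C\delta$, and also $g_j(z)\le C\delta$ because $R|d_1|\le\lambda H$. The second bound in (7) now proves (11).

*Step 5: Coloring a column.* Let $\Theta$ be the set of powers of two in $[\varepsilon_0/t,1]$, so $|\Theta|=O(n)$. For $\tau\le1$, put
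$$
e_j(\tau)=\min\{s:N_j(s)\ge\tau\},\qquad\Delta_j(\tau)=e_j(\tau)-e_j(0).
$$
The function $e_j$ is convex. Hence $\Delta_j(\tau)/\tau$ is non-decreasing on $(0,1]$, with values in $[1/(Cr),D]$.

The *left profile* of $j$ is the sequence $\lfloor\log_\kappa(\Delta_j(\theta/2)/\theta)\rfloor$, $\theta\in\Theta$. It is monotone, has length $O(n)$, and takes values in a fixed set of size $O(\log_\kappa r)=O(n^{1/5})$. There are thus only $\exp(Cn^{1/5}\log n)$ possible profiles. Define the right profile by reflection. The two profiles form the *second color* of $j$.

For $\theta\in\Theta$, the set $\{|N_j|\le\theta/2\}$ consists of two intervals. Divide each into $2\kappa$ equal parts, and let $\Sigma_j(\theta)$ be the set of their endpoints. Say that $j$ *catches* $i\neq j$ if, for some $\theta\in\Theta$ and $s'\in\Sigma_j(\theta)$,
$$
N_i(s')\ge\theta/2,\qquad [L_i(s'),U_i(s')]\subset U_j(s')+(4D+3)[-\theta,\theta].\tag{12}
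$$

By (9), the intervals $[L_i(s'),U_i(s')]$ have disjoint interiors. So each pair $(\theta,s')$ accounts for $O(1)$ children, and $j$ catches $O(n\kappa)$ children in total. Every subgraph of the resulting undirected graph has average degree $O(n\kappa)$. It can therefore be properly colored with $O(n\kappa)$ colors, by repeatedly removing a vertex of minimum degree. This is the *third color*.

Suppose now that $i$ and $j$ have the same second color and violate (5) at $x=(s,y)$. We show that one catches the other. Name them so that $N_i(s)\ge N_j(s)$. For small $\eta$, (11) gives
$$
g_i(x)+g_j(x)\le\tfrac18\min(1,N_i(s)).
$$
Both gaps are at least $\varepsilon_0/t$, so there is $\theta\in\Theta$ with $\theta\le\min(1,N_i(s))<2\theta$. Both gaps are then at most $\theta/4$, and $N_i(s)\le2D\theta$. By (10), $N_j(s)\ge-\theta/2$, and $U_i(s),L_i(s),U_j(s),L_j(s)$ are all within $(2D+1)\theta$ of $y$.

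Consider the concave function $\Gamma=U_{\max(i,j)}-L_{\min(i,j)}$. Since $\Gamma(s)\le(4D+2)\theta$, every compact interval containing $s$ has an endpoint $s'$ with $\Gamma(s')\le(4D+2)\theta$. If moreover $N_i(s')\ge\theta/2$ and $N_j(s')\ge-\theta/2$, then (9) shows that (12) holds at $s'$. There are two cases.

- *$N_j(s)\ge\theta/2$.* Use the interval $\{N_i\ge\theta/2\}\cap\{N_j\ge\theta/2\}$. At the endpoint $s'$, condition (12) holds both as written and with $i,j$ interchanged. Since $s'$ belongs to $\Sigma_i(\theta)$ or to $\Sigma_j(\theta)$, one child catches the other.

- *$|N_j(s)|\le\theta/2$.* By symmetry, assume $s<0$. Then $s\in[e_j(-\theta/2),e_j(\theta/2)]$. By convexity of $e_j$ and equality of the profiles, this interval has length at most $2\Delta_j(\theta/2)\le2\kappa\Delta_i(\theta/2)$. Its part containing $s$ thus has length at most $\Delta_i(\theta/2)$. Since $N_i(s)\ge\theta$, convexity of $e_i$ gives $N_i\ge\theta/2$ on $[s-\Delta_i(\theta/2),0]$, and hence on this whole part. So $j$ catches $i$.

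In both cases the third colors differ. The triple of colors therefore satisfies (c).

The second and third colors are computed from the representatives by exact rational arithmetic. Following an address requires $J$ expansions, each of cost $r^C$. This proves (d). ∎

### A.4 Proof for planar simulation

*Proof of Theorem 3.2.* Take the tree of Proposition A.3.

*Step 1: Fixed mixing weights.* List the vertices of each cell as $v_1(\sigma),\dots,v_V(\sigma)$, with repetitions, where $V=n^C$. For an integer $M$, let
$$
\lambda_b=V^{-1}(1-1/V)^{b-1}\quad(1\le b<M),\qquad\lambda_M=(1-1/V)^{M-1}.
$$
These weights sum to one.

A vertex $v_i(\sigma')$ of a child of $\sigma$ is a convex combination of the vertices of $\sigma$, and some coefficient is at least $1/V$. Remove weight $1/V$ from that coefficient, renormalize, and repeat. This computes indices $\iota(\sigma',i,b)$ such that $\sum_b\lambda_bv_{\iota(\sigma',i,b)}(\sigma)$ is within $Cr\lambda_M$ of $v_i(\sigma')$ on $X$.

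Starting from the vertices of the root, define recursively
$$
\bar v_i(\sigma')=\sum_{b=1}^M\lambda_b\,\bar v_{\iota(\sigma',i,b)}(\sigma).
$$
For $M=CVn$, all $\bar v_i(\sigma)$ are within $\varepsilon/6$ of $v_i(\sigma)$ on $X$.

Let $\mathrm{hi}_\sigma$ and $\mathrm{lo}_\sigma$ be the pointwise maximum and minimum of the $\bar v_i(\sigma)$, and put $\bar W_\sigma=\mathrm{hi}_\sigma-\mathrm{lo}_\sigma$. The intervals $[\mathrm{lo}_\sigma(x),\mathrm{hi}_\sigma(x)]$ are nested along the tree, and $\mathrm{lo}_\sigma\le f$. For distinct siblings of equal color,
$$
\mathrm{hi}_\sigma(x)>f(x)\quad\Longrightarrow\quad \mathrm{hi}_{\sigma'}(x)\le\mathrm{lo}_\sigma(x)-\bar W_\sigma(x).\tag{13}
$$
Indeed, at $x$ the hypothesis gives $g_\sigma<W_\sigma+\varepsilon/6$. Property (a) and (5) give $g_\sigma+g_{\sigma'}\ge3(W_\sigma+W_{\sigma'})+\varepsilon$. Therefore
$$
\mathrm{hi}_{\sigma'}\le f-g_{\sigma'}+W_{\sigma'}+\varepsilon/6\le f-2W_\sigma-2\varepsilon/3\le\mathrm{hi}_\sigma-2\bar W_\sigma .
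$$

*Step 2: The network.* The label of a cell is its address, a string of $O(n)$ bits. Its *stream* is the sequence of colors along its path from the root. We build a neuron $Z_{c,i,\xi}$ for each color sequence $c$ of length at most $J$, each $i\le V$ and each claim $\xi$.

For the empty sequence, $Z_{c,i,\xi}$ is the $i$-th vertex of the root if $\xi$ is true for the zero label. Otherwise it is a sufficiently negative constant.

Let $c'$ extend $c$ by one color. Let $\pi(c',e,i,\xi,b,l)$ be the following predicate of the address of a cell $\sigma$:

> The $e$-th child $\sigma'$ of $\sigma$ exists and has the last color of $c'$, the claim $\xi$ is true for $\sigma'$, and $\iota(\sigma',i,b)=l$.

By Proposition A.3(d), all these predicates have circuits of fan-in $\max(k,2)$ with at most $T$ inputs and gates, for a power of two $T$ with $2J\le T\le(Sr)^C$. Checking $\xi$ adds only $\mathrm{poly}(n,\log T)$ gates. Using Lemma A.2, define
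$$
Z_{c',i,\xi}=\max_e\ \sum_{b=1}^M\lambda_b\ \max_{l\le V}\ \operatorname{Sel}_{\pi(c',e,i,\xi,b,l)}\big((Z_{c,l,\xi'})_{\xi'}\big).\tag{14}
$$
The output $h$ is the maximum of all $Z_{c,i,\xi}$ with $c$ of length $J$.

*Step 3: Lower bound on $h$.* By induction and Lemma A.2(1), $Z_{c,i,\xi}\ge\bar v_i(\sigma)$ whenever $\sigma$ has stream $c$ and $\xi$ is true for $\sigma$. Proposition A.3(b) then gives $h\ge f-C\varepsilon$.

*Step 4: Upper bound on $h$.* Fix $x\in X$ and suppress it from the notation. For a cell at depth $j$, set
$$
\rho_\sigma=\mathrm{lo}_\sigma-(1-2j/T)\,\bar W_\sigma .
$$
We show by induction that every color sequence $c$ satisfies one of the following.

- **(I)** All $Z_{c,i,\xi}$ are at most $f$.
- **(II)** There is a cell $\sigma$ with stream $c$ such that $Z_{c,i,\xi}=\bar v_i(\sigma)$ for claims true for $\sigma$, and $Z_{c,i,\xi}\le\rho_\sigma$ for all other claims.

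The empty sequence satisfies (II). Property (I) passes from $c$ to $c'$, since (14) uses only maxima and convex combinations.

Suppose that $c$ has length $j$ and satisfies (II) with the cell $\sigma$. A selector in (14) whose predicate holds for $\sigma$ returns exactly $\bar v_l(\sigma)$, by Lemma A.2(1) and because none of its inputs is larger. By Lemma A.2(2), any other selector returns at most
$$
\rho':=\rho_\sigma+2\bar W_\sigma/T=\mathrm{lo}_\sigma-\big(1-2(j+1)/T\big)\bar W_\sigma\le\mathrm{lo}_\sigma\le f.
$$
Hence the $e$-th sum in (14) equals $\bar v_i(\sigma')$ if the $e$-th child $\sigma'$ of $\sigma$ exists, has stream $c'$, and satisfies $\xi$. Otherwise this sum is at most $\rho'$.

If no child of $\sigma$ with stream $c'$ has $\mathrm{hi}_{\sigma'}>f$, then $c'$ satisfies (I). If some such child $\sigma'$ does, then (13) shows that every other child with stream $c'$ contributes at most $\rho_{\sigma'}$. Nestedness gives $\rho'\le\rho_{\sigma'}$. Thus $c'$ satisfies (II) with $\sigma'$, and the induction is complete.

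At depth $J$, both alternatives together with Proposition A.3(b) give $h\le f+C\varepsilon$.

*Step 5: Size.* There are $\exp(CJn^{1/5}\log n)\le\exp(Cn^{4/5}\log n)$ color sequences. For each of them, (14) uses at most $T^{C\log T}$ selectors, each of size $2^kT^{C\log T}$. The total depth is at most $T^C$, so arranging the circuit in layers does not change the form of this bound. Since $\log^2T\le C(\log^2S+n^{4/5})$, the theorem follows. ∎

### A.5 Proofs of the corollaries

*Proof of Corollary 3.3.* All activations of the ReLU network, and their Lipschitz constants with respect to the parameters, are at most $2^{\mathrm{poly}(S)}$. Fixed-point arithmetic with $\mathrm{poly}(S,n)$ bits therefore evaluates the network with error $\varepsilon$. This gives an evaluation circuit for $f$ at accuracy $2\varepsilon$, with fan-in two and $\mathrm{poly}(S,n)$ gates. Apply Theorem 3.2. ∎

*Proof of Corollary 3.4.* For $d=2$, use Corollary 3.3. For $d=1$, add a dummy variable and fix its value afterwards. For $d\ge3$, rescale the domain and values of $F$ by constants to obtain an easy function in $\mathcal C_3$, and add dummy variables. Fixing these variables in an approximating HyCNN and applying Theorem 3.1 gives size $\Omega(\varepsilon^{-1/8})$. ∎

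*Proof of Corollary 4.1.* For each of the finitely many functions, tabulate its Taylor coefficients to $O(n)$ bits on a dyadic grid with mesh of order $\varepsilon^{1/\beta}$. Each bit of the table is one gate of fan-in $k=2n/\beta+O(1)$. Evaluating the Taylor polynomials and taking their maximum requires $\mathrm{poly}(n)$ further gates. Theorem 3.2 gives the size bound and the uniform error.

Now restrict $h$ and $f$ to a line parallel to a coordinate axis. Convexity and the uniform bound imply $|h'|\le C$ on $I=[\varepsilon,1-\varepsilon]$. Both derivatives are monotone, so $h'-f'$ has total variation at most $C$ on $I$. Integration by parts gives
$$
\int_I(h'-f')^2=\big[(h-f)(h'-f')\big]_{\partial I}-\int_I(h-f)\,d(h'-f')\le C\varepsilon .
$$
Integrating over all such lines, in both directions, proves the gradient bound. ∎
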